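# The Size–Power Frontier for Nonparametric Tests of a Linear Regression Model

Claude

*Autonomous unpublished manuscript*

Gao and Gijbels (2008) proposed choosing the bandwidth of a kernel specification test by maximizing power subject to a tolerance on the size error. We study this optimization over all tests. The null model is linear in its parameters. Given the regressors, the errors are independent with mean zero and bounded moments of order $p>2$, and their distributions are otherwise arbitrary. Under a local condition on the design, a randomized correction built from Stein's equation gives a kernel test with polynomially decreasing bandwidth $h\ge n^{-1/d}$ a uniform size error $O\{(n^2h^d)^{-(p-2)/2+\zeta}\}$, for any $\zeta>0$, without changing its limiting power. We then determine the cost of further accuracy for iid data with a uniform design and periodic Sobolev alternatives of smoothness $s>d/2$. If $p>2(4s+d)/(4s-d)$, the limiting maximin power at the usual separation rate $\rho_n$ is an explicit step function of the tolerance, with jumps at $\rho_n^{2k(p-2)}$, $k=1,2,\ldots$. One bandwidth serves on every step. For tolerance $n^{-k_n}$ with $k_n\to\infty$ and $k_n\le n^{d/(2s+d)}$, the minimax separation rate becomes $(\sqrt{k_n}/n)^{2s/(4s+d)}$.

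KEY WORDS: Bandwidth choice; Maximin power; Similar test; Size distortion; Stein's equation.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=m(X_i)+e_i,\qquad i=1,\ldots,n,\tag{1}$$

with regressors in $\mathbb R^d$. Given all the regressors, the errors are independent, have mean zero, and have $p$th absolute moments at most $B$, where $p>2$. Their distributions may vary with the regressor in any way. For a known vector $z$ of $q$ functions, we test

$$\mathcal H_0:m(x)=\theta^\top z(x)\quad\text{against}\quad\mathcal H_1:m(x)=\theta^\top z(x)+\Delta(x).\tag{2}$$

Kernel tests for this problem were developed by Härdle and Mammen (1993), Zheng (1996), and Li and Wang (1998), among others. Their size and power both depend on a bandwidth $h$. Kulasekera and Wang (1997) chose a smoothing parameter for power, and Fan and Linton (2003) corrected the size by an Edgeworth expansion. Gao and Gijbels (2008) combined the two aims. They gave a bound $O(h^{d/2})$ for the size error of a bootstrap kernel test, and they maximized its approximate power over the bandwidths whose size lies within a tolerance of the level $\alpha$.

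That formulation leaves a basic question open. The conflict between size and power might belong to one statistic and one calibration, or it might belong to the testing problem. Higher-order theory mostly describes given procedures or classes of procedures; see Hall (1992), Bentkus and Götze (1999), Lazarus, Lewis, and Stock (2021), and Calonico, Cattaneo, and Farrell (2022). Minimax theory covers all tests, and it supplies optimal rates (Horowitz and Spokoiny 2001; Guerre and Lavergne 2002; Ingster and Suslina 2003; Kim 2026) and exact limiting power (Ermakov 1990; Ingster and Sapatinas 2009). However, it bounds the null rejection probability only from above, and so puts no price on accuracy.

To state our results, let a test $\phi$ be a function of the data with values in $[0,1]$, read as a probability of rejection. Fix $\alpha\in(0,1)$ and define

$$\mathcal E_n(\phi)=\sup_{P\in\mathcal P_0}|E_P\phi-\alpha|,\qquad 
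\beta_n^*(\rho,c)=\sup_{\phi:\,\mathcal E_n(\phi)\le c}\ \inf_{P\in\mathcal P_1(\rho)}E_P\phi.\tag{3}$$

Here $\mathcal P_0$ is the null class for iid data with a uniform design. The class $\mathcal P_1(\rho)$ consists of periodic Sobolev alternatives with smoothness $s>d/2$, $L_2$ norm at least $\rho$, and unit error variance. Write $N=n^2h^d$, the order of the number of pairs of design points within distance $h$.

Theorem 1 corrects a kernel test so that its size error is $O(N^{-(p-2)/2+\zeta})$, while its rejection probability changes by $o(1)$ at every data set. With six moments, the error is nearly $N^{-2}$. The theorem covers general designs satisfying a local count condition, and bandwidths selected from a grid by the data. It needs no Cramér condition. Theorem 2 shows, for the uniform design and $nh^d$ polynomially larger than $n^{2/p}$, that no test improves this exponent without losing limiting power.

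Theorem 3 evaluates (3). Suppose that $p>2(4s+d)/(4s-d)$, which holds whenever $p\ge6$, and that $\rho_n$ is proportional to $n^{-2s/(4s+d)}$. For every noninteger $\nu>0$,

$$\beta_n^*\big(\rho_n,\rho_n^{2(p-2)\nu}\big)\longrightarrow\Pi_{\lfloor\nu\rfloor}(u_*).\tag{4}$$

The constant $u_*$ is Ermakov's signal-to-noise ratio, and $\Pi_0>\Pi_1>\cdots$ decrease to $\alpha$. The first two are the power functions of the one-sided and two-sided normal tests. Theorem 4 treats smaller tolerances, for every $p>2$. There the separation rate itself changes, and the bandwidth attaining it moves from the testing order to the estimation order.

Several ingredients have well-known sources. The equation behind the correction and its leave-out use come from Stein (1972), and we use the multivariate solution of Götze (1991). Barbour (1986) and Fang and Liu (2022) used the equation to prove expansions, whereas we use it to define the test. Wijsman (1958) constructed similar tests in exponential families by means of differential operators. Hiding a mean by a rare outlier is the idea of Bahadur and Savage (1956). The kernel and the least favorable spectrum in Theorem 3 are Ermakov's.

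Section 2 constructs the correction, and Section 3 gives the power bounds and bandwidths. Section 4 contains examples, and Section 5 discusses the scope of the results. Assumptions and proofs are in the Appendix.

## 2. SIZE-CORRECTED KERNEL TESTING

Divide the sample into consecutive blocks of length $\ell=\lceil\log n\rceil$, discarding any remainder. Fit the null model by least squares within each block, and let $\widehat e_i$ be the residuals. Under $\mathcal H_0$ and given the design, they have mean zero and are independent across blocks.

Let $K_h$ be an even kernel weight, such as $K(\cdot/h)$. For a small $\eta>0$, put $M=N^{1/4-\eta}$ and $\xi_i=\widehat e_iI(|\widehat e_i|\le M)$. For distinct blocks $a$ and $b$, let

$$w_{ab}=N^{-1/2}\sum_{i\in a}\sum_{j\in b}K_h(X_i-X_j)\xi_i\xi_j,\qquad w_{aa}=0.$$

Given bandwidths $h_1,\ldots,h_J$, form the corresponding matrices $w^1,\ldots,w^J$, each with its own $N$ and $M$. Define a vector $T$ and a matrix $V$ by

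$$T_r=\sum_{a<b}w^r_{ab},\qquad V_{rr'}=\sum_{a<b}w^r_{ab}w^{r'}_{ab}.\tag{5}$$

Thus $T_r/\sqrt{V_{rr}}$ is a blocked and truncated version of Zheng's statistic.

Consider a sequence of smooth functions on Euclidean spaces whose dimensions are at most a power of $\log n$. Call it *tame* if, for each $j\ge0$, all partial derivatives of order $j$ are bounded at $x$ by $\{(1+|x|)\log n\}^{C_j}$, with $C_j$ free of $n$. Put $\epsilon_n=1/\log n$, and let $G_v\sim\mathrm N(0,v)$. A tame function $\psi(t,v)$ of a $J$-vector and a symmetric matrix is a *rule of order $k$* if:

- $\epsilon_n^2\le\psi\le1-\epsilon_n^2$;
- $\psi(t,v)=\alpha$ unless $v\succeq\epsilon_nI$;
- $E[\{\psi(G_v,v)-\alpha\}P(G_v)]=0$ for every positive definite $v$ and every polynomial $P$ of degree at most $k$.

A rule of order zero is a smoothed test with level $\alpha$ in the Gaussian limit. Section 4 shows how to obtain one from any such test.

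For a function $F$ of the matrices $w^r$, let $F^{(ab)}$ be its value after rows and columns $a$ and $b$ of all the matrices are set to zero. Define

$$\delta_rF=\sum_{a<b}w^r_{ab}F^{(ab)},\qquad 
\mathcal L_rg=t_rg-\sum_{r'}v_{rr'}\frac{\partial g}{\partial t_{r'}},$$

$$\mathcal R_rg(t,v)=\int_0^1E\,\frac{\partial g}{\partial t_r}\big(yt+\sqrt{1-y^2}\,G_v,\ v\big)\,dy,$$

with $\mathcal R_rg=0$ when $v$ is not positive definite. For a rule $\psi$ of order $k$, put

$$\widetilde\phi=\alpha+\sum_{r_0,\ldots,r_k}\delta_{r_0}\cdots\delta_{r_k}\big[\{\mathcal R_{r_k}\cdots\mathcal R_{r_0}(\psi-\alpha)\}(T,V)\big].\tag{6}$$

The *corrected test* $\phi_\psi$ is the point nearest to $\widetilde\phi$ in the interval $[\psi(T,V)-\epsilon_n^2,\ \psi(T,V)+\epsilon_n^2]$.

Each summand in (6) contains $2k+2$ independent residuals whose means are nearly zero. This controls the size without an expansion of any distribution function. The main work is to show that $\delta_r$ acts like $\mathcal L_r$, so that (6) is close to the original rule.

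**Theorem 1.** Let $\psi$ be a rule of fixed order $k\ge0$. For every data set, $\phi_\psi\in[0,1]$ and $|\phi_\psi-\psi(T,V)|\le\epsilon_n^2$. If Assumption A.1 and $\mathcal H_0$ hold, then for every $\zeta>0$,

$$|E\phi_\psi-\alpha|\le Cn^{\zeta}\Big(n^2\min_rh_r^d\Big)^{-(k+1)\gamma},\qquad\gamma=\frac{p-2}{2}-2(p-1)\eta.\tag{7}$$

The constant $C$ is uniform over the designs, parameters, and error distributions allowed by the assumption.

For random regressors, the theorem applies conditionally. One then adds to (7) the probability that the design condition in Assumption A.1(c) fails.

## 3. POWER AND BANDWIDTH UNDER A SIZE TOLERANCE

Rules of higher order have more accurate size. We first identify the most powerful rule of each order in the Gaussian limit. Throughout, $Z\sim\mathrm N(0,1)$ has density $\varphi$, distribution function $\Phi$, and upper quantiles $z_\alpha$. The following proposition is a form of Markov's moment problem (Krein and Nudelman 1977).

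**Proposition 1.** For each $k\ge0$, there are unique points $x_0>\cdots>x_k$ such that $\psi_k(x)=I\{\prod_{i=0}^k(x-x_i)>0\}$ satisfies

$$E[\{\psi(Z)-\alpha\}Z^j]=0,\qquad j=0,\ldots,k.\tag{8}$$

For every $u>0$, it maximizes $E\psi(Z+u)$ among all $\psi:\mathbb R\to[0,1]$ satisfying (8). Its power $\Pi_k(u)$ is strictly increasing in $u>0$, strictly decreasing in $k$, and tends to $\alpha$ as $k\to\infty$.

In particular,

$$\Pi_0(u)=\Phi(u-z_\alpha),\qquad\Pi_1(u)=\Phi(u-z_{\alpha/2})+\Phi(-u-z_{\alpha/2}).$$

Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\bar\psi_k(x)=E\psi_k(\sqrt{1-\epsilon_n^2}\,x+\epsilon_nZ)$. This smoothing preserves (8), because it rescales each Hermite coefficient. Hence, for large $n$,

$$\alpha+(1-\epsilon_n)\chi(v/\epsilon_n)\{\bar\psi_k(t/\sqrt v)-\alpha\}\tag{9}$$

is a rule of order $k$ with $J=1$. Denote its corrected test by $\phi_{k,n}$.

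For the uniform design we use the periodic version of $K(\cdot/h)$,

$$K_h(x)=h^d\sum_{\omega\in\mathbb Z^d}\kappa(h\omega)\cos(2\pi\omega^\top x),\tag{10}$$

where $\kappa\ge0$ is the Fourier transform of $K$. Put $v_0=\frac12\int\kappa^2$. Let $P_u$ be the law of the data when the errors are standard normal and $m$ is an independent centered Gaussian field with covariance $u(v_0N)^{-1/2}K_h(x-x')$.

**Theorem 2.** Suppose that Assumptions A.2 and A.3 hold. Fix $u>0$, $\zeta>0$, and an integer $k\ge0$.

a. Every sequence of tests with $\mathcal E_n(\phi_n)=O(N^{-k(p-2)/2-\zeta})$ satisfies $\limsup E_{P_u}\phi_n\le\Pi_k(u)$.

b. If $\eta$ is small enough, then $\mathcal E_n(\phi_{k,n})=O(N^{-(k+1)(p-2)/2+\zeta})$ and $E_{P_u}\phi_{k,n}\to\Pi_k(u)$.

Thus the constraints (8), which our construction uses to gain accuracy, are forced on every accurate test.

We now turn to (3). Let $R$ be the Sobolev radius in Assumption A.4, and let $\mathrm{vol}_d$ be the volume of the unit ball. Define

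$$\kappa_*(y)=(1-|y|^{2s})_+,\qquad h_*=\left\{\frac{d\rho_n^2}{(4s+d)R^2}\right\}^{1/(2s)},\qquad 
u_*=n\rho_n^2h_*^{d/2}\sqrt{\frac{2s+d}{(4s+d)\,\mathrm{vol}_d}}.\tag{11}$$

**Theorem 3.** Suppose that Assumptions A.2 and A.4 hold and that $p>2(4s+d)/(4s-d)$. Let $\rho_n=\rho_0n^{-2s/(4s+d)}$ with $\rho_0>0$, so that $u_*$ is constant. Suppose that $\log c_n/\log\rho_n\to2(p-2)\nu$, where $k<\nu<k+1$ for an integer $k\ge0$. Then

$$\lim_{n\to\infty}\beta_n^*(\rho_n,c_n)=\Pi_k(u_*).$$

This limit is approached arbitrarily closely by $\phi_{k,n}$ with bandwidth $h_*$, small $\eta$, and a smooth approximation $\kappa$ of $\kappa_*$.

At these polynomial tolerances, accuracy is best obtained by changing the rejection region while keeping the bandwidth. Smaller tolerances change the rate.

**Theorem 4.** Suppose that Assumptions A.2 and A.4 hold. Let $c_n=n^{-k_n}$, where $k_n\to\infty$ and $k_n\le n^{d/(2s+d)}$. Put

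$$h_n=(\sqrt{k_n}/n)^{2/(4s+d)}.$$

a. If $\rho_0>0$ is small enough, then $\beta_n^*(\rho_0h_n^s,c_n)\to\alpha$.

b. As $\rho_0\to\infty$, $\liminf_n\beta_n^*(\rho_0h_n^s,c_n)\to1$. This is achieved by a test based on a projection kernel with bandwidth $h_n$.

At the upper end of this range, $h_n=n^{-1/(2s+d)}$, the order of the optimal bandwidth for estimation.

## 4. EXAMPLES

*Example 1.* For one bandwidth and $k=0$, formula (6) applied to (9) becomes

$$\widetilde\phi=\alpha+(1-\epsilon_n)\sum_{a<b}w_{ab}\,\frac{\chi(V^{(ab)}/\epsilon_n)}{\sqrt{V^{(ab)}}}\,F\!\left(\frac{T^{(ab)}}{\sqrt{V^{(ab)}}}\right),$$

where $F(x)=\varphi(x)^{-1}\int_x^\infty\{\bar\psi_0(y)-\alpha\}\varphi(y)\,dy$. All leave-out values follow from the row sums of $w_{ab}$ and $w_{ab}^2$. The test therefore takes $O(n^2)$ operations and evaluations of $F$, with no resampling.

*Example 2.* Let $\psi^0(t,v)\in[0,1]$ be any Borel function with $E\psi^0(G_v,v)=\alpha$ for all positive definite $v$. For instance, it may select the bandwidth maximizing $t_r/\sqrt{v_{rr}}$ and use the Gaussian critical value of that maximum.

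Let $\Xi=\epsilon_n^2(I+U)$, where $U$ is symmetric and its upper triangular entries are independent copies of $U_0/(2J)$. Here $U_0$ has a fixed smooth density supported in $[-1,1]$. Define

$$\psi(t,v)=\alpha+(1-\epsilon_n)P(v+\Xi\succeq2\epsilon_nI)\,\{E\psi^0(t+G_\Xi,v+\Xi)-\alpha\}.$$

The probability and the expectation are convolutions of bounded functions with smooth densities. The derivatives of these densities have $L_1$ norms bounded by powers of $\log n$, so $\psi$ is tame. Given $\Xi$, the sum of independent $G_v$ and $G_\Xi$ has law $\mathrm N(0,v+\Xi)$. Hence $\psi$ is a rule of order zero. Theorem 1 thus covers any such selection procedure once a vanishing amount of noise is added to its inputs.

*Example 3.* Take $d=1$, $s=2$, $p=3$, and $\alpha=.05$ in Theorem 3. The first two jumps occur at tolerances $n^{-8/9}$ and $n^{-16/9}$. Choose $\rho_0$ so that $u_*=2.49$. With tolerance $n^{-3/4}$, the limiting maximin power is .80. With tolerance $n^{-1}$, it is .70, and a corrected two-sided kernel test comes arbitrarily close to this value.

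## 5. CONCLUSION

For the conditional mean hypothesis (2), a trade-off between size accuracy and power is unavoidable. In the setting of Theorem 2 it begins near $(n^2h^d)^{-(p-2)/2}$, and larger size errors can be removed at no cost in limiting power. Beyond that point, power falls in explicit steps, and eventually the separation rate and the bandwidth change.

Our model differs from that of Gao and Gijbels (2008). We allow arbitrary heterogeneity of the errors, but we do not cover null models that are nonlinear in $\theta$, or feedback from errors to later regressors. The lower bounds use error laws that vary with the regressor, so they do not apply when errors and regressors are known to be independent. The bandwidths in Theorems 3 and 4 depend on the smoothness class. Integer values of $\nu$ in Theorem 3 remain open, as does the lower bound for bandwidths smaller than those in Assumption A.3. All results are asymptotic.

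## APPENDIX: ASSUMPTIONS AND PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. For functions on $[0,1]^d$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$, and $\Delta_\omega$ is a Fourier coefficient.

### A.1 Assumptions

**Assumption A.1.** (a) The design is fixed. The errors are independent, with $Ee_i=0$ and $E|e_i|^p\le B$ for some $p>2$.

(b) For fixed $C_0,\varepsilon_0>0$, we have $J\le(\log n)^{C_0}$ and $n^{-1}\le h_r^d\le n^{-\varepsilon_0}$.

(c) For each $h=h_r$, $|K_h|\le C_0$ and $\max_i\sum_j|K_h(X_i-X_j)|\le C_0nh^d$.

(d) The constant $\eta>0$ is small enough that $\gamma>0$ in (7).

**Assumption A.2.** The pairs $(X_i,e_i)$ are iid, and $X_i$ is uniform on $[0,1]^d$. Further, $E(e_i|X_i)=0$ and $E(|e_i|^p|X_i)\le B$, where $p>2$ and $B>E|Z|^p$. The components of $z$ are bounded and linearly independent in $L_2$. The class $\mathcal P_0$ contains all such laws with $m=\theta^\top z$, $\theta\in\mathbb R^q$.

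**Assumption A.3.** The kernel is (10), where $\kappa$ is even, nonnegative, nonzero, infinitely differentiable, and compactly supported. For some $\varepsilon_0>0$, $n^{-1+2/p+\varepsilon_0}\le h^d\le n^{-\varepsilon_0}$.

**Assumption A.4.** Let $s>d/2$ and $R>0$. The class $\mathcal P_1(\rho)$ contains the laws with design and errors as in Assumption A.2, $E(e_i^2|X_i)=1$, and $m=\theta^\top z+\Delta$, where

$$\int\Delta z=0,\qquad\|\Delta\|\ge\rho,\qquad\sum_\omega(1\vee|\omega|)^{2s}|\Delta_\omega|^2\le R^2.$$

Because $s>d/2$, these functions $\Delta$ are uniformly bounded. Under Assumptions A.2 and A.3, $|K_h|\le C$ and $\int|K_h|\le Ch^d$. Bernstein's inequality then shows that Assumption A.1(c) holds on a design event $\mathcal D_n$ with $P(\mathcal D_n^c)\le n\exp(-cnh^d)$.

### A.2 Technical Lemmas

Write $U\prec x_n$ if $\|U\|_{L_t}\le C_{t,\zeta}n^\zeta x_n$ for all $t\ge2$ and $\zeta>0$. Such bounds multiply. When uniform, they also pass to maxima over polynomially many indices.

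Put $A_{ij}=N^{-1/2}K_h(X_i-X_j)$ for observations in different blocks, and $A_{ij}=0$ otherwise. Assumption A.1(c) gives

$$|A_{ij}|\le CN^{-1/2},\qquad\sum_j|A_{ij}|\le Ch^{d/2},\qquad\sum_jA_{ij}^2\le C/n.\tag{A.1}$$

Let $S_a^r=\sum_bw^r_{ab}$ and $\Gamma_{rr'}=\sum_aS_a^rS_a^{r'}$. The subscripts op and F denote the operator and Frobenius norms. The first two lemmas hold for any block length at most $\lceil\log n\rceil$, and also for $q=0$.

**Lemma A.1.** Under Assumption A.1 and $\mathcal H_0$, uniformly in $r$ and $r'$,

$$|T_r|+|S^r|+\|w^r\|_{\rm F}\prec1,\qquad\|w^r\|_{\rm op}+\max_a|S^r_a|+|\Gamma_{rr'}-2V_{rr'}|\prec n^{-c}.$$

*Proof.* We omit $r$ when possible. Each residual is a linear combination of errors whose squared coefficients sum to at most 1. The Marcinkiewicz–Zygmund inequality gives $E|\widehat e_i|^p\le C$. Thus $E\xi_i^2\le C$ and $|E\xi_i|\le CM^{1-p}$. With $\beta=h^{d/2}M^{1-p}$,

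$$\sum_j|A_{ij}E\xi_j|\le C\beta,\qquad M\beta\le\sqrt n\beta\le N^{-\gamma/2},\qquad n\beta M^{1-p}=N^{-\gamma}.\tag{A.2}$$

We use two standard inequalities for independent $U_a$. Rosenthal's inequality, for $0\le U_a\le\bar u$, and the Marcinkiewicz–Zygmund inequality, for Euclidean vectors, give respectively

$$\Big\|\sum U_a\Big\|_{L_t}\le C_t\Big(\sum EU_a+\bar u\Big),\tag{A.3}$$

$$\Big\|\sum U_a\Big\|_{L_t}\le\Big|\sum EU_a\Big|+C_t\Big\|\Big(\sum|U_a|^2\Big)^{1/2}\Big\|_{L_t}.\tag{A.4}$$

By (A.3), $\sum\xi_i^2\prec n$ and $Q_i:=\sum_j|A_{ij}|\xi_j^2\prec h^{d/2}+N^{-2\eta}$. The inequality $2|\xi_i\xi_jx_ax_b|\le\xi_j^2x_a^2+\xi_i^2x_b^2$ gives $\|w\|_{\rm op}\le\ell\max_iQ_i\prec n^{-c}$. Given block $a$, the mean of $S_a$ is $O(\ell M\beta)$, and $\sum_bw_{ab}^2\le\|w\|^2_{\rm op}$. Hence (A.4) gives $S_a\prec n^{-c}$.

A sum over pairs or triples of distinct blocks is a constant multiple of an average of restricted sums. In these, the blocks are partitioned into two or three sets, and each index runs over its own set. It suffices to bound the restricted sums uniformly. Let $\mathcal C$ be a set of blocks.

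Put $Q_i'=\sum_{j\in\mathcal C}A_{ij}^2\xi_j^2$. Given the blocks in $\mathcal C$, (A.3) bounds the $L_t$ norm of $\sum_{i\notin\mathcal C}Q_i'\xi_i^2$ by

$$C\Big(\sum_iQ_i'+\ell M^2\max_iQ_i'\Big)\le C\Big(n^{-1}\sum_j\xi_j^2+\ell\max_iQ_i\Big)\prec1.$$

Because $\|w\|_{\rm F}^2\le\ell^2\sum A_{ij}^2\xi_i^2\xi_j^2$, this proves $\|w\|_{\rm F}\prec1$.

Let $S(\mathcal C)=(\sum_{b\in\mathcal C}w_{ab})_{a\notin\mathcal C}$. Given the blocks outside $\mathcal C$, its mean has norm at most

$$C\beta\Big(\ell\sum\xi_i^2\Big)^{1/2}\prec N^{-\gamma/2}.\tag{A.5}$$

The square function in (A.4) is at most $\|w\|_{\rm F}$. Hence $|S(\mathcal C)|\prec1$ and $|S|\prec1$.

Given the blocks in $\mathcal C$, the sum of the coordinates of $S(\mathcal C)$ has square function $|S(\mathcal C)|$. Its conditional mean is $\sum_{j\in\mathcal C}\beta_j\xi_j$, with nonrandom $|\beta_j|\le C\beta$. This mean is $\prec1$ by (A.2) and (A.4). Hence $T\prec1$.

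Finally, $\Gamma_{rr'}-2V_{rr'}$ is the sum of $w^r_{ab}w^{r'}_{ab'}$ over distinct $a,b,b'$. A restricted sum has the form

$$\sum_{b'\in\mathcal C_3}\sum_{a\in\mathcal C_1}S_a^r(\mathcal C_2)w^{r'}_{ab'}.$$

Condition on $\mathcal C_1\cup\mathcal C_2$. The mean is $\prec n^{-c}$ by (A.5) and the Cauchy–Schwarz inequality. The square function is at most $\|w^{r'}\|_{\rm op}|S^r(\mathcal C_2)|\prec n^{-c}$. ∎

**Lemma A.2.** Under the same conditions, let $f$ be tame and let $j$ be fixed. Uniformly in the indices,

$$\delta_{r_1}\cdots\delta_{r_j}[f(T,V)]-(\mathcal L_{r_1}\cdots\mathcal L_{r_j}f)(T,V)\prec n^{-c}.$$

Moreover, $f(T,V)\prec1$ uniformly after deletion of at most $2j$ blocks.

*Proof.* The argument is deterministic until its last step. Put

$$\lambda=\max_{r,a}(\|w^r\|_{\rm op}\vee|S_a^r|),\qquad\Lambda=\log n+\max_r(|T_r|+|S^r|+\|w^r\|_{\rm F}).$$

Deleting a bounded number of blocks multiplies $\lambda$ and $\Lambda$ by at most a constant. With Lemma A.1, this proves the second assertion.

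*Step 1: Graph sums.* Let $G$ be a connected multigraph whose edges carry labels in $\{1,\ldots,J\}$. Let $[G]$ be the sum, over all assignments of blocks to its vertices, of the product of the corresponding entries $w^r_{ab}$ over its edges. A loop makes the sum zero. Loopless graphs with one edge give $T_r$, and those with two edges give $V_{rr'}$ and $\Gamma_{rr'}$, up to constant factors.

A *pinned sum* is defined in the same way, with the blocks at a nonempty set of vertices held fixed. To bound it, first sum over the unpinned vertices of degree one. This replaces their edges by factors $S^r$. Each remaining free index occurs in at least two factors. Repeated use of $\sum_x\prod_i|f_i(x)|\le\prod_i|f_i|$, valid for two or more vectors $f_i$, bounds the sum by the product of the Euclidean norms of the factors in their free indices. A factor at a pinned vertex has norm at most $\lambda$, and any other has norm at most $\Lambda$. Every pinned sum is therefore at most $\lambda\Lambda^C$ in absolute value.

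We also have

$$|[G]|\le\lambda\Lambda^C\quad\text{if $G$ has at least three edges.}\tag{A.6}$$

For a path, $[G]$ is a nonempty product of matrices $w^r$ between two vectors $S^r$. For a cycle, it is the trace of a product of at least three matrices. Both cases satisfy (A.6). Any other $G$ has a vertex of degree at least three. Pin that vertex at $a$. The preceding bound is at most $\Lambda^Cg_1(a)g_2(a)g_3(a)$, where each $g_i(a)$ is a row norm or some $|S_a^r|$. Each $g_i$ has Euclidean norm at most $\Lambda$ and maximum at most $\lambda$. Summing over $a$ proves (A.6).

*Step 2: One application of $\delta_r$.* Let $\mathbf x$ list $T$, $V$, $\Gamma$, and all further sums $[G]$ with a bounded number of edges. For a tame function $g$ of this list, let $g^\circ$ be its restriction obtained by setting the coordinates with at least three edges to zero. We claim that, for each fixed $D\ge2$,

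$$\delta_r[g(\mathbf x)]=\widetilde g(\widetilde{\mathbf x})+O(n\lambda^D\Lambda^C),\qquad
\widetilde g^\circ=\Big\{T_r-\sum_{r'}(\Gamma_{rr'}-V_{rr'})\frac{\partial}{\partial T_{r'}}\Big\}g^\circ,\tag{A.7}$$

where $\widetilde g$ is a tame function of a longer list of the same kind.

Deleting $a$ and $b$ inserts the factor $1-I(x=a)-I(x=b)$ at every vertex with index $x$. Hence $[G]^{(ab)}-[G]$ is a signed sum of pinned sums, and it is $O(\lambda\Lambda^C)$. Expand $g(\mathbf x^{(ab)})$ about $\mathbf x$ through degree $D-1$, multiply by $w^r_{ab}$, and sum. The remainder has the stated order because $\sum|w^r_{ab}|\le n\Lambda$.

The constant term gives $T_rg$. The first derivative in $T_{r'}$ has coefficient

$$-\sum_{a<b}w^r_{ab}(S_a^{r'}+S_b^{r'}-w_{ab}^{r'})=-(\Gamma_{rr'}-V_{rr'}).$$

Every other derivative has a coefficient proportional to $\sum_{a,b}w^r_{ab}\prod_i([G_i]^{(ab)}-[G_i])$, where the $G_i$ have at least two edges in total. Each term of its expansion glues the $G_i$ to the edge $ab$ at their pinned vertices. The coefficient is therefore a fixed linear combination of sums of connected graphs with at least three edges. This proves (A.7).

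*Step 3: Iteration.* Apply (A.7) $j$ times. It holds also for matrices with deleted blocks, and each further $\delta_r$ multiplies a remainder bound by $O(n\Lambda)$. The total remainder is $O(n^j\lambda^D\Lambda^C)$.

By (A.6) and the mean value theorem, passing to the restriction costs $O(\lambda\Lambda^C)$. Replacing $\Gamma$ by $2V$ costs $O(\Lambda^C\max|\Gamma_{rr'}-2V_{rr'}|)$ and turns the operator in (A.7) into $\mathcal L_r$. Lemma A.1 completes the proof when $D$ is large. ∎

**Lemma A.3.** Suppose that Assumptions A.2 and A.3 hold, $E(e_i^2|X_i)=1$, $\eta<\varepsilon_0/4$, and $\gamma>0$. Let $m=\theta^\top z+\Delta$, where $\int\Delta z=0$ and $\|\Delta\|_\infty\le C$. The law may depend on $n$. Put

$$b_n=\sqrt N\|\Delta\|^2,\qquad u_n=\frac{\sqrt N}{2\sqrt{v_0}}\sum_\omega\kappa(h\omega)|\Delta_\omega|^2.$$

Then $P(V\ge v_0/2)\to1$. If $b_n=O(1)$ and $u_n\to u$, then $T/\sqrt V\Rightarrow\mathrm N(u,1)$. If $b_n\to\infty$ and $u_n\ge cb_n$, then $T/\sqrt V\to\infty$ in probability.

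*Proof.* Given the design, $E|\widehat e_i|^p\le C\ell^{p/2}$. Also $M\ge n^{1/p+\varepsilon_0/2-2\eta}$. With probability tending to 1 no residual is truncated, so we calculate without truncation.

Let $\mathbf P$ be the projection matrix of a block and $\boldsymbol\Delta$ its vector of values of $\Delta$. Write $\widetilde\Delta=(I-\mathbf P)\boldsymbol\Delta$ and $\bar\Delta(x)=E(\widetilde\Delta_1|X_1=x)$. Uniformly in $\Delta$,

$$\|\bar\Delta-\Delta\|^2\le\ell^{-1}E|\mathbf P\boldsymbol\Delta|^2=o(1)\|\Delta\|^2\quad\text{as }\ell\to\infty.\tag{A.8}$$

To verify this, take $z$ orthonormal. If the block Gram matrix dominates $\ell I/2$, then $|\mathbf P\boldsymbol\Delta|^2\le2\ell^{-1}|\sum z(X_i)\Delta(X_i)|^2$. The right side has mean at most $C\|\Delta\|^2$. Otherwise, use $|\mathbf P\boldsymbol\Delta|^2\le\sum\Delta(X_i)^2$. In that case the Gram condition also fails with observation $i$ removed. This event is independent of $X_i$ and has probability $o(1)$.

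Next consider $V$. Put $t=\min(p,4)/2$. The Hoeffding decomposition and the von Bahr–Esseen inequality give

$$E|V-EV|^t\le C\big\{n^2E|w_{12}|^{2t}+n^{1+t}E|E(w_{12}^2|\text{block }1)|^t\big\}\le\ell^C(N^{1-t}+n^{1-t})\to0.$$

For two different pairs of observations joining two blocks, $E|A_{ij}A_{i'j'}|\le Ch^d/n^2$. Thus, with $g(x)=E(\widehat e_1^2|X_1=x)$,

$$EV=\frac{1+o(1)}{2h^d}\iint K_h^2(x-x')g(x)g(x')\,dx\,dx'+O(\ell^Ch^d).$$

Here $g=1-g_1+g_2$, where $g_1$ and $g_2$ are the conditional means of $\mathbf P_{11}$ and $\widetilde\Delta_1^2$. They satisfy $0\le g_1\le1$, $\int g_1\le q/\ell$, $0\le g_2\le C\ell$, and $\int g_2\le\|\Delta\|^2$. Therefore

$$v_0-o(1)\le EV\le v_0+o(1)+C\ell\|\Delta\|^2.\tag{A.9}$$

Let $T^0$ and $V^0$ be computed from the same errors with $\Delta=0$. Then $V^0\to v_0$ in probability. Take any smooth $f:\mathbb R\to[1/4,3/4]$ with bounded derivatives, and put $\alpha'=Ef(Z)$. Apply Theorem 1, whose proof uses only Lemmas A.1 and A.2, at level $\alpha'$ to the rule $\alpha'+\chi(v/\epsilon_n)\{f(t/\sqrt v)-\alpha'\}$. It gives $Ef(T^0/\sqrt{V^0})\to Ef(Z)$. Hence $T^0\Rightarrow\mathrm N(0,v_0)$.

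Finally, $T-T^0$ is a U-statistic in the blocks. Call its kernel $w'$. By (A.8), its mean is $\sqrt{v_0}u_n+o(b_n)$. Each term of $w'$ has a factor $\widetilde\Delta$, so $E(w'_{12})^2\le\ell^Cn^{-2}\|\Delta\|^2$. Also,

$$E(w'_{12}|\text{block }1)=\ell N^{-1/2}\sum_{i\le\ell}\widehat e_i(K_h*\bar\Delta)(X_i),\qquad\|K_h*\bar\Delta\|\le Ch^d\|\Delta\|.$$

It follows that $\operatorname{var}(T-T^0)\le\ell^Cnh^d\|\Delta\|^2=\ell^Ch^{d/2}b_n$. With (A.9), this proves all the assertions. ∎

**Lemma A.4.** Suppose that Assumptions A.2 and A.3 hold, and put $\tau=u/\sqrt{v_0}$.

a. The law $P_u$ changes by $o(1)$ in total variation when $m$ is replaced by a suitable random $\Delta$ with $\int\Delta z=0$. In probability, $\|\Delta\|_\infty\to0$ and $\sqrt N\sum g(h\omega)|\Delta_\omega|^2\to\tau\int g\kappa$ for every continuous $g$.

b. Put $Z_n=(v_0N)^{-1/2}\sum_{i<j}K_h(X_i-X_j)Y_iY_j$. Under $P_0$, $Z_n\Rightarrow Z$ and $\log(dP_u/dP_0)=uZ_n-u^2/2+o_P(1)$.

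*Proof.* The Fourier coefficients of $m$ are independent up to conjugation, with variances $\tau N^{-1/2}h^d\kappa(h\omega)$. Chebyshev's inequality gives the stated limit of the sum for $m$. The Salem–Zygmund bound gives $\|m\|_\infty=O_P(N^{-1/4}\sqrt{\log n})$.

Put $\Delta'=E(m\,|\int mz)$ and $\Delta=m-\Delta'$. The covariance operator of $\Delta'$ has rank at most $q$ and is dominated by that of $m$. Hence $E\|\Delta'\|^2\le CN^{-1/2}h^d=o(1/n)$. Its frequencies are among those of $m$, so $\|\Delta'\|_\infty\le Ch^{-d/2}\|\Delta'\|$. These bounds and Pinsker's inequality prove (a).

Given the design, $Y\sim\mathrm N(0,I+\tau\widetilde A)$ under $P_u$, where $\widetilde A=(N^{-1/2}K_h(X_i-X_j))_{i,j}$. Its eigenvalues satisfy $0\le\lambda_i\le Ch^{d/2}$ on $\mathcal D_n$. Chebyshev's inequality gives $\sum\lambda_i^2\to2v_0$ in probability. Let $Y_i'$ be the coordinates of $Y$ in an eigenbasis. Under $P_0$, the log-likelihood ratio is

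$$\frac12\sum_i\Big\{\frac{\tau\lambda_iY_i'^2}{1+\tau\lambda_i}-\log(1+\tau\lambda_i)\Big\}=\frac\tau2\sum_i\lambda_i(Y_i'^2-1)-\frac{\tau^2v_0}{2}+o_P(1).$$

The last sum is asymptotically $\mathrm N(0,4v_0)$. It differs from $2\sqrt{v_0}Z_n$ by a diagonal term of order $O_P(\sqrt{n/N})=o_P(1)$. ∎

### A.3 Proof of Theorem 1

The pointwise assertions hold by construction. Let $g$ be tame and vanish unless $v\succeq\epsilon_nI$. Then $\mathcal R_rg$ has the same properties, because differentiating a Gaussian expectation in its covariance produces two derivatives of the integrand.

Differentiate $Eg(yt+\sqrt{1-y^2}G_v,v)$ in $y$ and apply Gaussian integration by parts. Integration over $[0,1]$ gives Stein's equation,

$$g(t,v)-Eg(G_v,v)=\sum_r\mathcal L_r\mathcal R_rg(t,v).$$

For a multi-index $\mathbf j$, the definition also gives

$$E\partial_t^{\mathbf j}\mathcal R_rg(G_v,v)=(|\mathbf j|+1)^{-1}E\partial_t^{\mathbf j}\partial_{t_r}g(G_v,v).$$

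For $g=\psi-\alpha$, all $t$-derivatives of order at most $k$ have Gaussian mean zero, by integration by parts. We may therefore apply Stein's equation $k+1$ times to obtain

$$\psi-\alpha=\sum_{r_0,\ldots,r_k}\mathcal L_{r_0}\cdots\mathcal L_{r_k}\mathcal R_{r_k}\cdots\mathcal R_{r_0}(\psi-\alpha).$$

Lemma A.2 now gives $\widetilde\phi-\psi(T,V)\prec n^{-c}$. For every $t\ge2$,

$$E|\phi_\psi-\widetilde\phi|\le\epsilon_n^{-2(t-1)}E|\widetilde\phi-\psi(T,V)|^t.$$

The left side thus decreases faster than every power of $n$.

Each term in (6) expands as a sum of products $w^{r_0}_{a_0b_0}\cdots w^{r_k}_{a_kb_k}F$. The $2k+2$ blocks are distinct, and $F$ is computed without them. The factors are therefore independent. Lemma A.2 gives $F\prec1$, and (A.2) gives $\sum_{a<b}|Ew_{ab}|\le CN^{-\gamma}$ for each bandwidth. Summing over the $J^{k+1}$ choices of labels proves (7). ∎

### A.4 Proof of Proposition 1

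Fix $u>0$. The constraint vector in (8) is interior to the set of attainable vectors, as bounded perturbations of the constant $\alpha$ show. By the generalized Neyman–Pearson lemma (Lehmann and Romano 2005, thm. 3.6.1), a maximizer exists and has the form $I\{e^{ux}>P(x)\}$ for a polynomial $P$ of degree at most $k$.

By Rolle's theorem, $e^{ux}-P(x)$ has at most $k+1$ zeros, counting multiplicity. By (8), $\psi-\alpha$ changes sign at least $k+1$ times. The maximizer therefore has the stated form.

For any $u>0$, let $P$ interpolate $e^{ux}$ at $x_0,\ldots,x_k$. Then $e^{ux}-P(x)$ has the sign of $\prod(x-x_i)$. Every feasible $\psi$ satisfies

$$E[(\psi_k-\psi)(Z)e^{uZ}]=E[(\psi_k-\psi)(Z)\{e^{uZ}-P(Z)\}]\ge0,$$

with equality only if $\psi=\psi_k$ almost everywhere. This proves optimality, uniqueness, and $\Pi_{k+1}(u)<\Pi_k(u)$.

The derivative $\Pi_k'(u)=\sum_i(-1)^i\varphi(u-x_i)$ is $\varphi(u)$ times a combination of $k+1$ exponentials. It has at most $k$ real zeros, counting multiplicity, and (8) places $k$ of them at 0. It is positive for large $u$, and hence for all $u>0$. Finally, any weak limit of the $\psi_k$ satisfies (8) for every $j$, so it equals $\alpha$. ∎

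### A.5 Proof of Theorem 2

Part (b) follows from Theorem 1, Lemma A.3, and Lemma A.4(a), which gives $u_n\to u$. For part (a), take blocks of length 1, so that $A_{ij}$ is defined by the kernel for all $i\ne j$. Write $c_n=\mathcal E_n(\phi_n)$.

*Step 1: A null law with outliers at several scales.* Fix a large integer $L$, and put

$$\mu=h^{-d/(2L-2)},\qquad M_l=\mu^l\sqrt{nh^d},\qquad l=1,\ldots,L.$$

Then $\mu\to\infty$, and, whenever the indices lie in $\{1,\ldots,L\}$,

$$M_L=\mu\sqrt n,\qquad M_lM_{L-l}=\mu\sqrt N,\qquad M_lM_{L+1-l}=\mu^2\sqrt N.\tag{A.10}$$

Let $Q$ put mass $\pi_l/2$ at each of $\pm M_l$, where $\pi_l=\vartheta M_l^{-p}$, and give the remaining mass to $\mathrm N(0,1)$. Choose $\vartheta>0$ with $E|Z|^p+L\vartheta\le B$. Let $E_Q$ refer to iid data with $Y\sim Q$ independent of $X$. Assumption A.3 gives $nM_1^{-p}\le n^{-\varepsilon_0}$. This law is therefore within $o(1)$ of $P_0$ in total variation.

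Define the odd functions

$$\sigma_0(y)=\frac{yI(|y|\le\log n)}{E_Q[Y^2I(|Y|\le\log n)]},\qquad\sigma_l(y)=\frac{\operatorname{sign}(y)I(|y|=M_l)}{\pi_lM_l}.$$

All satisfy $E_Q[Y\sigma_l(Y)]=1$. For $l\ge1$, $E_Q|\sigma_l|=1/M_l$.

*Step 2: What accurate size implies.* Consider a fixed number of functions $g_1,\ldots,g_r$. Let each be a sine or cosine of $x$ times $M_l^{1-p}(\sigma_l-\sigma_{l'})(y)$, for some $0\le l'<l\le L$. They are uniformly bounded and satisfy $nE_Qg_i^2\le Cn^{-\varepsilon_0}$. We claim that, for every fixed $D$,

$$\Big|E_Q\Big[\phi_n\sum_{i_1,\ldots,i_r\ \mathrm{distinct}}\ \prod_{j=1}^rg_j(X_{i_j},Y_{i_j})\Big]\Big|\le C_D(c_n+n^{-D}).\tag{A.11}$$

Put $F(t)=E_Q[(\phi_n-\alpha)\prod_{i=1}^n\{1+\sum_jt_jg_j(X_i,Y_i)\}]$. On a fixed small real cube about 0, the expression in braces is the density of a null law. Indeed, oddness preserves the design distribution and the conditional absolute moments, and $\int yg_j(x,y)\,Q(dy)=0$ preserves the zero mean. Hence $|F|\le c_n$ on that cube.

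For complex $t$ with $\max|t_j|\le n^{\varepsilon_0/2}$,

$$|F(t)|\le\Big(1+E_Q\Big|\sum_jt_jg_j\Big|^2\Big)^{n/2}\le C.$$

By Cauchy's estimates, a Taylor polynomial of sufficiently large fixed degree approximates $F$ on the real cube within $O(n^{-D})$. Norms on polynomials of fixed degree are equivalent. The coefficient of $t_1\cdots t_r$ is therefore $O(c_n+n^{-D})$. This is (A.11), because the sum there has mean zero.

*Step 3: A telescoping identity.* For functions $f_1,\ldots,f_j$ of two variables, define the multilinear expression

$$U[f_1,\ldots,f_j]=\sum\prod_{r=1}^jA_{i_ri_r'}f_r(Y_{i_r},Y_{i_r'}),$$

where all $2j$ indices are distinct. Direct expansion gives $\sigma_0\otimes\sigma_0=\mathcal N+\mathcal B$, with

$$\mathcal N=\sum_{l=1}^L(\sigma_l-\sigma_{l-1})\otimes(\sigma_{L+1-l}-\sigma_0),\qquad
\mathcal B=\sum_{l=0}^L\sigma_l\otimes\sigma_{L-l}-\sum_{l=1}^L\sigma_l\otimes\sigma_{L+1-l}.$$

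By (10), $K_h(x-x')$ is a sum of products of sines and cosines whose coefficients have bounded absolute sum. For $1\le j\le k$, (A.10) and (A.11) yield

$$|E_Q\phi_nU[\mathcal N,\ldots,\mathcal N]|\le C(c_n+n^{-D})\big\{\mu^{2(p-1)}N^{(p-2)/2}\big\}^j\to0,\tag{A.12}$$

provided that $L$ and $D$ are large enough.

Now let each $f_r$ be either $\sigma_0\otimes\sigma_0$ or a term of $\mathcal B$, with at least one of the latter. Condition on a design in $\mathcal D_n$. Fix the indices and responses at positions carrying some $\sigma_l$ with $l\ge1$. The sum over the other indices is multilinear in independent centered variables of bounded variance. Its $L_2$ norm is at most a constant times the Euclidean norm of its coefficients.

Next take expectations and sum over the fixed indices. By (A.1) and (A.10), $E_Q|U[f_1,\ldots,f_j]|$ is at most a constant times a product of the following factors:

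- $\|A\|_{\rm F}\le C$ for $\sigma_0\otimes\sigma_0$;
- $M_L^{-1}\sum_i(\sum_{i'}A_{ii'}^2)^{1/2}\le C/\mu$ for $\sigma_0\otimes\sigma_L$ or $\sigma_L\otimes\sigma_0$;
- $(M_lM_{l'})^{-1}\sum_{i,i'}|A_{ii'}|\le C/\mu$ for any other term $\sigma_l\otimes\sigma_{l'}$ of $\mathcal B$.

This expectation therefore tends to zero. The event $\mathcal D_n^c$ is negligible because $|U|\le n^C$. Substitute $\mathcal N=\sigma_0\otimes\sigma_0-\mathcal B$ in (A.12). Writing $U_j$ for $U$ with all $j$ arguments equal to $\sigma_0\otimes\sigma_0$, we obtain

$$E_Q[\phi_nU_j]\to0,\qquad j=1,\ldots,k.\tag{A.13}$$

*Step 4: The limit.* Under $P_0$, apply Lemma A.2 with $\ell=1$, $q=0$, and $f=1$. With probability tending to 1, no truncation occurs and $U_j=\{1+o(1)\}2^j\delta^j1$. Here $V\to v_0$ by Chebyshev's inequality. Also $\mathcal L^j1=v^{j/2}H_j(t/\sqrt v)$, where $H_j$ is the $j$th Hermite polynomial. Thus

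$$U_j=(4v_0)^{j/2}H_j(Z_n)+o_P(1).$$

The same holds under $Q$, where $U_j$ is bounded in $L_2$.

Take any subsequence along which $(\phi_n,Z_n)$ converges in law under $P_0$, say to $(\phi,Z)$. By (A.13) and $c_n\to0$, the function $\psi(Z)=E(\phi|Z)$ satisfies (8). The likelihood ratios in Lemma A.4(b) are uniformly integrable, because their limit has mean 1. The power therefore converges to $E[\psi(Z)e^{uZ-u^2/2}]\le\Pi_k(u)$. ∎

### A.6 Proof of Theorem 3

Take $h=h_*$. The condition on $p$ places it in the range of Assumption A.3. The quantity $b_*=\sqrt N\rho_n^2$ is constant, and $c_n=N^{-\nu(p-2)/2+o(1)}$. Integration gives

$$\int\kappa_*=\frac{2s\,\mathrm{vol}_d}{2s+d},\qquad\frac{\int|y|^{2s}\kappa_*}{\int\kappa_*}=\frac d{4s+d},\qquad\frac{\int\kappa_*^2}{\int\kappa_*}=\frac{4s}{4s+d}.$$

Consequently,

$$u_*=\frac{4s}{4s+d}\,\frac{b_*}{(2\int\kappa_*^2)^{1/2}}=\frac{b_*}{\int\kappa_*}\Big(\frac12\int\kappa_*^2\Big)^{1/2}.\tag{A.14}$$

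*Attainment.* Choose $\kappa\ge\kappa_*$ as in Assumption A.3, with $\int\kappa^2\le(1+\varepsilon)^2\int\kappa_*^2$. Because $\nu<k+1$, Theorem 2(b) shows that $\phi_{k,n}$ meets the tolerance for small $\eta$ and large $n$. Every alternative satisfies

$$\sum\kappa(h\omega)|\Delta_\omega|^2\ge\|\Delta\|^2-h^{2s}R^2\ge\frac{4s}{4s+d}\|\Delta\|^2.$$

Thus $u_n\ge u_*b_n/\{(1+\varepsilon)b_*\}$ and $b_n\ge b_*$. Apply Lemma A.3 along subsequences of any sequence of alternatives. Because $\Pi_k$ is increasing, the minimum power has lower limit at least $\Pi_k\{u_*/(1+\varepsilon)\}$.

*Converse.* Choose $\kappa$ to be a smooth approximation of $\kappa_*\{(1+\varepsilon)y\}$, so that $\int|y|^{2s}\kappa/\int\kappa<d/(4s+d)$. Then choose $\tau$ with

$$\tau\int\kappa>b_*,\qquad\tau\int|y|^{2s}\kappa<\frac{d\,b_*}{4s+d}.$$

By Lemma A.4(a), the corresponding $\Delta$, with Gaussian errors, gives a law in $\mathcal P_1(\rho_n)$ with probability tending to 1. Because $\nu>k$, Theorem 2(a) gives $\limsup\beta_n^*(\rho_n,c_n)\le\Pi_k(\tau\sqrt{v_0})$. By (A.14), $\tau\sqrt{v_0}$ can be made arbitrarily close to $u_*$. ∎

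### A.7 Proof of Theorem 4

Write $k=k_n$, $h=h_n$, and $\rho=\rho_0h^s$. The assumptions imply that, for large $n$,

$$nh^{2s+d/2}=\sqrt k,\qquad kh^d\le1,\qquad kh^{-d}\le n^{2d/(2s+d)},\qquad nh^d\ge1.\tag{A.15}$$

*A.7.1 Proof of (a).* Divide $[0,1]^d$ into $D\asymp h^{-d}$ equal cubes. Rescale to each cube a fixed $(q+1)$-dimensional space of smooth functions supported in the interior. Choose in it a function orthogonal to $z$ with squared norm $1/D$. Let $\Delta$ be $\rho$ times the sum of these functions with independent random signs.

Then $\|\Delta\|=\rho$ and $\|\Delta\|_\infty\le C\rho$. Interpolation between integer orders bounds its Sobolev norm by $C\rho h^{-s}$. This is at most $R$ for small $\rho_0$.

Put $\varpi=n^{-p-1}$. For complex $t$, define a measure for $Y$ given $X=x$ with density $(1-\varpi)\varphi\{y-t\Delta(x)\}$ and additional masses

$$\tfrac12\{\varpi\mp(1-\varpi)t\Delta(x)/n\}\quad\text{at }y=\pm n.$$

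Let $F(t)$ be the integral of $\phi_n-\alpha$ under the resulting $n$-fold product measure, averaged over $\Delta$. This is an entire function. For real $|t|\le n^{-p}$ and large $n$, the measure is a null law, so $|F(t)|\le c_n$. At $t=1$, it differs from the Gaussian alternative $m=\Delta$ by $o(1/n)$ in total variation per observation. Hence $\alpha+F(1)$ equals the average power up to $o(1)$.

To bound $F$ for $|t|\le4$, take as reference measure $\mathrm N(0,1)$ plus masses $1/(2n)$ at $\pm n$. Its $n$-fold product has mass at most $e$. For independent copies $\Delta$ and $\Delta'$, the Hermitian inner product of the one-observation densities is

$$(1-\varpi)^2\int\big\{e^{|t|^2\Delta\Delta'}+|t|^2\Delta\Delta'/n\big\}\,dx+n\varpi^2.$$

This is positive and at most $1+a_t\langle\Delta,\Delta'\rangle+C\rho^4+n^{-2}$, where $0\le a_t\le32$ is nonrandom. The variable $\langle\Delta,\Delta'\rangle$ is $\rho^2/D$ times a sum of $D$ independent signs. The Cauchy–Schwarz inequality and (A.15) give

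$$F_{\max}:=\sup_{|t|\le4}|F(t)|\le C\exp(Cn^2\rho^4/D+Cn\rho^4)\le C\exp(C\rho_0^4k).$$

For $|t|\le1$, the Taylor polynomial of degree $j$ differs from $F(t)$ by at most $F_{\max}(|t|/4)^j$. By the extremal property of Chebyshev polynomials, a polynomial of degree $j$ bounded by 1 on $[-r,r]$ is bounded by $(2/r)^j$ at 1. With $r=n^{-p}$,

$$|F(1)|\le(2n^p)^jn^{-k}+2^{1-j}F_{\max}.$$

Take $j=\lfloor k/(2p)\rfloor$. Both terms tend to zero when $\rho_0$ is small. The constant test has power $\alpha$, so (a) follows.

*A.7.2 Proof of (b).* We use sample splitting as in Kim and Ramdas (2024), followed by a function of signs with no low-degree terms, as in the theory of correlation immunity (Siegenthaler 1984).

Fix the block length $\ell$ so that (A.8) gives $\|\bar\Delta-\Delta\|\le\|\Delta\|/4$. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $|\omega|\le1/h$. Its dimension is $D\asymp h^{-d}$. For $g\in\mathcal T$, put $W_a(g)=\ell^{-1}\sum_{i\in a}g(X_i)\widehat e_i$. Under either hypothesis,

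$$EW_a(g)=\langle g,\bar\Delta\rangle,\qquad E|W_a(g)|^t\le C\int|g|^t\quad(2\le t\le p).$$

Define $\widehat g\in\mathcal T$ by requiring $\langle\widehat g,g\rangle$ to be the average of $W_a(g)$ over the first half of the blocks, for every $g\in\mathcal T$. Put $g_*=\widehat g/\|\widehat g\|$, with $g_*=0$ if $\widehat g=0$.

Divide the second half into $L=\lceil C_1k\rceil$ groups of $n_1\asymp n/L$ blocks, with $C_1$ chosen below. Let $T_j$ be $n_1^{-1/2}$ times the sum of $W_a(g_*)$ over group $j$. Independently draw signs $\varsigma_j$ with means $\tanh T_j$. Given the first half, these signs are iid.

Under $\mathcal H_0$, the summands of $T_j$ are conditionally centered, and $\|g_*\|_\infty^2\le D$. Put $t=\min(p,3)$. Lindeberg's replacement by Gaussian summands with the same variances, together with the oddness of $\tanh$, gives

$$|E(\varsigma_j|\text{first half})|\le C(D/n_1)^{(t-2)/2}\le n^{-c_1}$$

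for large $n$. The last step uses (A.15) and $s>d/2$. The constant $c_1>0$ does not depend on $C_1$.

On $\{-1,1\}^L$, let $f=I(\sum\varsigma_j\ge L/2)$. By Hoeffding's inequality, each coefficient of its multilinear expansion is at most $e^{-L/8}$ in absolute value. Choose $c_2>0$ such that $\sum_{j\le c_2L}\binom Lj\le e^{L/16}$. Let $f_0$ be the part of $f$ of degree at most $c_2L$, so that $|f_0|\le e^{-L/16}$. For large $n$,

$$\phi=\alpha+(1-\alpha)\frac{f-f_0}{1+e^{-L/16}}$$

lies in $[0,1]$. Averaging it over the auxiliary draws gives a test. Every term of $\phi-\alpha$ has degree above $c_2L$. With $C_1=2/(c_1c_2)$, the size error is therefore at most $2^Ln^{-c_1c_2L}\le n^{-k}$.

Under an alternative, $g_0=E\widehat g$ is the projection of $\bar\Delta$ on $\mathcal T$. If $\rho_0\ge4R$, then $\|g_0\|\ge\frac34\|\Delta\|-Rh^s\ge\rho/2$. Moreover,

$$E\|\widehat g-g_0\|^2\le CD/n,\qquad\operatorname{var}\langle\widehat g,g_0\rangle\le C\|g_0\|^2/n.$$

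With probability at least $1-C\rho_0^{-2}-o(1)$, we have both $\langle\widehat g,g_0\rangle\ge\|g_0\|^2/2$ and $\|\widehat g\|\le\|g_0\|+\rho_0\sqrt{D/n}$. On this event, (A.15) shows that the conditional mean of $T_j$ is at least

$$c\sqrt{n/k}\,\min\big(\rho,\ \rho^2\sqrt{n/D}/\rho_0\big)\ge c\rho_0.$$

Its conditional variance is bounded. For large $\rho_0$, each sign therefore has conditional mean at least $3/4$. Because $L\to\infty$, $f=1$ with conditional probability tending to 1. The power is at least $1-C\rho_0^{-2}-o(1)$, uniformly over $\mathcal P_1(\rho)$. ∎
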